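# Transfer Learning for Nonlinear Solution Operators: A Critical Order and the Number of Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two linear differential equations differ by a few library terms, data from one can be used to learn the solution operator of the other. We show that for nonlinear equations this depends on the order of the changed term. We consider Lipschitz operator classes of uniform entropy $\varepsilon^{-1/\beta}$, Gaussian forcing with a polynomial spectrum, changes small enough to be contractions, and prediction error at fixed confidence. Suppose that the change, composed with the solution operator, damps the $k$th mode by $k^{-\gamma}$. If $\gamma>1/2$, then $N$ source observations give the full rate $N^{-\beta/(2\beta+1)}$, plus a sparse parametric term for the unknown coefficients. For a known, nondegenerate Fourier-multiplier change of a semilinear equation, we determine the minimax behavior in the worst case over such classes. At $\gamma=1/2$, for lower-order nonlinearities, the exponent varies continuously with the size of the change. For $\gamma<1/2$ the rate is logarithmic in $N$, even when the source inputs are chosen freely in any fixed number of rounds. For $0<\gamma<1/2$ and $\tau\log N/\log\log N$ rounds, the exponent without target data is exactly $\min\{\beta/(2\beta+1),\,2\gamma\tau/(1-2\gamma)\}$. Changing the reaction rate of a reaction–diffusion equation produces the three regimes in dimensions one, two and three.

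## 1 Introduction

Training a surrogate for the solution operator of a partial differential equation takes many experiments or simulations. When the physical system changes, one would like to reuse them. Li, Li and Tan (2026) proposed to describe the change in the governing equation, as a sparse combination $\theta\cdot D$ of known terms. For linear equations and sufficiently complementary sources, they proved that the target operator can be learned at the rate given by the total sample size. They left nonlinear equations open.

The algebra behind their method does not need linearity. If $A$ solves the source equation $L(u)=f$, then the solution of $L(u)+\theta\cdot D(u)=f$ satisfies
$$u=A\{f-\theta\cdot D(u)\}.$$
The statistical problem, however, is different. The operator $A$ is now evaluated at the *effective forcing* $f-\theta\cdot D(u)$, whose law can be singular with respect to that of $f$. A linear operator extrapolates to such inputs, whereas a nonlinear one need not. Nor can the experimenter simply sample the effective forcing, because its law depends on the unknown $A$.

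This paper determines when existing source data suffice and, when they do not, how many rounds of new source experiments are needed.

### 1.1 Our contributions

Let $N$ and $n_0$ be the source and target sample sizes, and put $\beta_*=\beta/(2\beta+1)$. The key quantity is the smoothing order $\gamma$ of the change. For an elliptic equation in dimension $d$, a term with $g$ fewer derivatives than the principal part has $\gamma=g/d$. For a second-order parabolic equation, $\gamma=g/(d+2)$. All results use Gaussian forcing and Assumptions 1–4.

- *Transfer at the full rate for nonlinear equations and libraries.* For $\gamma>1/2$ and an unknown $s$-sparse $\theta\in\mathbb R^p$, we obtain the error $N^{-\beta_*}+\{s\log(2pn_0)/n_0\}^{1/2}$. No irrepresentability, eigenvalue or minimum-signal condition is needed (Theorem 1).

- *A phase transition at $\gamma=1/2$.* In the semilinear model of Section 3.4, we prove matching bounds on both sides of the threshold and find the exact exponent at the threshold (Theorem 3). The loss occurs although the change is known and both systems have the same forcing law.

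- *The sharp number of rounds that restores transfer.* In the same model with $0<\gamma<1/2$, the exponent $\beta_*$ is recovered at the threshold
$$K\sim\frac{\beta_*(1-2\gamma)}{2\gamma}\,\frac{\log N}{\log\log N}$$
rounds of source experiments. A fixed number of rounds gives only a power of $\log N$, whatever the design (Theorems 2 and 4). The optimal procedure uses a minimum-relative-entropy design.

As an illustration, add a small term $\vartheta u$ to a periodic reaction–diffusion equation with an unknown, possibly nonlocal nonlinearity. Let the forcing variances decay as $k^{-1-2b}$. The worst-case error from $N$ existing source observations is as follows.

| Space dimension | $\gamma$ | Minimax error |
|---|---|---|
| 1 | $2/3$ | $N^{-1/(2+1/\beta)}$ |
| 2 | $1/2$ | $N^{-1/(2+1/\beta+\chi)+o(1)}$, with $\chi=\pi^2\vartheta^2/(4b+2)$ |
| 3 | $2/5$ | $(\log N)^{-(5b+2)}$ |

### 1.2 Related work

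**Transfer through governing equations.** The library model is that of Li, Li and Tan (2026). They treat several linear sources under mean squared loss, so our results do not contain theirs. Cheng et al. (2026) use the fixed-point equation above with a trained neural operator and observe that accuracy depends on how well the training data cover the effective forcing. We give the minimax theory for this form of reuse.

**Distribution shift in operator learning.** Adcock, Maier and Parhi (2025) study minimax rates for Lipschitz operators without shift. Kpotufe and Martinet (2021) treat singular covariate shift. Oh (2026) treats finite-index maps under a fixed pair of Gaussian laws. Liu et al. (2026) show that manufactured training inputs can be singular with respect to the intended ones, and propose a staged remedy for known equations. In our problem the shift is generated by the unknown operator, which is why the number of rounds matters.

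**Singularity of solution laws.** The value $\gamma=1/2$ is the Hilbert–Schmidt threshold of the Feldman–Hájek theorem and of Ramer (1974). It also decides whether a coefficient of a stochastic PDE can be identified from one path (Huebner and Rozovskii, 1995). Singularity alone does not determine transfer rates, as the last two rows of the table show.

**Techniques.** Our tests follow Birgé (1983). Restricting them to disagreement sets is an idea of Amortila, Cao and Krishnamurthy (2024). Sampling where the current estimate operates is familiar from imitation learning (Ross, Gordon and Bagnell, 2011). We also use information projections (Csiszár, 1975), Assouad's method (Tsybakov, 2009), and the device of revealing one hidden layer per round (Nemirovski, 1994).

### 1.3 Organization and notation

**Organization.** Section 2 describes the model and the procedures, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

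**Notation.** Let $V,W$ be separable Hilbert spaces. Fix an orthonormal basis $(e_k)$ of $W$, let $\Pi_M$ project onto its first $M$ elements, and put $\Pi_M^\perp=I-\Pi_M$. Define
$$\|f\|_t^2=\sum_kk^{2t}f_k^2,\qquad [f]_t=\|f\|+\sup_{M\ge1}M^t\|\Pi_M^\perp f\|,\qquad J_M=\sum_{k\le M}k^{-2\gamma}.$$
The Schatten norms are $\|\cdot\|_{S_q}$. Constants $c,C$ may depend on the fixed model parameters and on the confidence level. They do not depend on $N,n_0,p,s,M$ or $K$ unless indicated.

## 2 Model and methodology

### 2.1 Nonlinear operator model

The source solution operator $A:W\to V$ is an unknown member of a known class $\mathcal A$. The library terms $D_1,\dots,D_p:V\to W$ are known and may be nonlinear. The coefficient $\theta$ lies in a known set $\Theta$ of $s$-sparse vectors with $\|\theta\|_{\ell^1}\le1$.

The effective forcing map and the target solution operator are
$$S_A=(I+\theta\cdot D\circ A)^{-1},\qquad A_\theta=A\circ S_A .$$
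Thus $S_Af=f-\theta\cdot D(A_\theta f)$. The inverse exists by the contraction principle under Assumption 1 below.

The forcing law $\mu$ is known. Its coordinates are independent $N(0,q_k)$, with $q_k\asymp k^{-1-2b}$ and $b>0$. We write $\langle f,g\rangle_H=\sum_kf_kg_k/q_k$.

We observe $N$ source pairs $(X_i,AX_i+\xi_i)$ and then $n_0$ target pairs $(F_i,A_\theta F_i+\xi_i')$, with independent $F_i\sim\mu$. In the *passive* design, the $X_i$ are also independent draws from $\mu$. In a *$K$-round* design, they are chosen freely in $K$ batches. Each batch may depend on earlier source responses and on auxiliary randomness.

Fix $\alpha\in(0,1/4]$. An estimator $\widehat A$ has *radius* $r$ if
$$\mathbb P\{\|\widehat AF-A_\theta F\|>r\}\le\alpha\qquad\text{for all }A\in\mathcal A,\ \theta\in\Theta .$$
The probability covers the data and a new input $F\sim\mu$.

Put $\delta=\alpha/10$. The strong law of large numbers, applied on dyadic blocks, gives $[F]_b<\infty$ almost surely. We may therefore fix a ball $\mathcal B=\{[f]_b\le B\}$ with $\mu(\mathcal B)\ge1-\delta/2$. Let $\mu_{\mathcal B}$ be $\mu$ conditioned on $\mathcal B$.

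### 2.2 Transfer estimator via trimmed tests

Consider observations $(X_i,U_i)$ with a known input law $\pi$, and finitely many candidate maps $g_a$, each with a set $E_a\subset W$. Unless specified, $E_a=W$. Define
$$\Delta_{aa'}=\{x\in E_a\cap E_{a'}:\|g_{a'}(x)-g_a(x)\|>4\varepsilon\},$$
$$T_{aa'}=\sum_{i:X_i\in\Delta_{aa'}}\bigl\{\langle U_i-g_a(X_i),v_{aa'}(X_i)\rangle-2\varepsilon\bigr\},$$
where $v_{aa'}$ is the unit vector along $g_{a'}-g_a$. Candidate $a$ *passes at level* $(\varepsilon,\eta)$ if $T_{aa'}<0$ whenever $\pi(\Delta_{aa'})\ge\eta$.

For a contraction $R:W\to W$, let $G_R$ be the Jacobian of $\Pi_MR$ in the first $M$ coordinates. It exists $\mu$-almost everywhere by Rademacher's theorem, and we set it to zero elsewhere. Put
$$\ell_R(f)=\langle f,\Pi_MRf\rangle_H+\tfrac12\|\Pi_MRf\|_H^2-\log\det\{I+G_R(f)\}.$$

The passive estimator has tuning parameters $M,t,\varepsilon,r$ and three stages.

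1. **Source pilot.** From an $\varepsilon$-net of $\mathcal A$, choose $\widetilde A$ that passes on the source sample at every level $(2^j\varepsilon,4^{-j}e^{-t})$ with $j\ge0$ and $2^j\varepsilon\le1$.
2. **Trimming.** Take a $1/n_0$-net $\Theta_0$ of $\Theta$ in $\ell^1$. For $\theta'\in\Theta_0$, put $R_{\theta'}=-\theta'\cdot D\circ\widetilde A_{\theta'}$ and $E_{\theta'}=\mathcal B\cap\{\ell_{R_{\theta'}}\le t\}$.
3. **Target calibration.** Among the candidates $(\widetilde A_{\theta'},E_{\theta'})$, choose one that passes on the target sample at level $(r,\delta)$, and return its map.

If no candidate passes, the choice is arbitrary. If $\theta$ is known, we return $\widetilde A_\theta$. Trimming removes the target inputs whose effective forcing is poorly covered by the source data.

### 2.3 Sequential source experiments

Here $\theta$ is known. Let $\mathcal V_0$ be an $\varepsilon$-net of $\mathcal A$. For $A'\in\mathcal V_0$, split the effective forcing into a low-mode step and a high-mode step:
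$$Y_{A'}f=f+\Pi_M(S_{A'}f-f),\qquad \Lambda_{A'}=(I+\Pi_M^\perp\,\theta\cdot D\circ A')^{-1}.$$
Then $S_{A'}=\Lambda_{A'}\circ Y_{A'}$. Let $\nu_{A'}$ be the image of $\mu_{\mathcal B}$ under $Y_{A'}$.

Given $\mathcal V_j$, let $\pi_j$ minimize $\mathrm{KL}(\cdot\,\|\,\mu)$ over mixtures of $\{\nu_{A'}:A'\in\mathcal V_j\}$. Draw $\widehat A_j\in\mathcal V_j$ according to the mixing weights. Round $j+1$ takes $\lfloor N/K\rfloor$ independent source inputs:

- for $j=0$, from $\pi_0$;
- for $j\ge1$, from the equal mixture of the image of $\pi_j$ under $\Lambda_{\widehat A_j}$ and the image of $\mu_{\mathcal B}$ under $S_{\widehat A_j}$.

Let $\mathcal V_{j+1}$ consist of the members of $\mathcal V_j$ that pass on this batch at level $(\varepsilon,e^{-t}/2)$. If none passes, keep $\mathcal V_j$. The output is $(\widehat A_K)_\theta$.

A round that fails to gain a factor of order $M^{-\gamma}$ in accuracy must, on average, increase $\mathrm{KL}(\pi_j\|\mu)$. This quantity never exceeds $CJ_M$, so few rounds can fail.

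## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1 (Stability).** Every $A\in\mathcal A$ is $2$-Lipschitz, every $D_l$ is $1/8$-Lipschitz, and $\|A(0)\|,\|D_l(0)\|\le C_0$.

**Assumption 2 (Order of the change).** There is $\gamma\ge0$ such that, for every $B'>0$ and uniformly in $l$, $A\in\mathcal A$ and $\theta\in\Theta$:

(a) $\|D_lu-D_lu'\|_\gamma\le C_{B'}\|u-u'\|$ whenever $\|u\|,\|u'\|\le B'$;

(b) $[D_l(A_\theta f)]_{b+\gamma}\le C_{B'}$ whenever $[f]_b\le B'$.

Part (b) is a regularity estimate. It says that the changed term is $\gamma$ orders smoother than the forcing.

**Assumption 3 (Entropy).** In the distance $\sup_f\|Af-A'f\|$, the class $\mathcal A$ has diameter at most one. For $0<\varepsilon\le1$, it contains an $\varepsilon$-net of log-cardinality at most $C_0\varepsilon^{-1/\beta}$, where $\beta>0$.

**Assumption 4 (Noise).** Given its input and the earlier data, each noise term satisfies $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/2}$ for all $v\in V$. Gaussian white noise is allowed.

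**Example 1 (Nonlinear libraries).** On $\mathbb T^d$ with $d\le3$, take $W=L^2$, $L(u)=(\kappa_0-\Delta)u+\varphi(u)$ and $D_lu=\psi_l(u)$, where $\kappa_0>0$. Give $V=H^2$ the norm $\|(\kappa_0-\Delta)u\|_{L^2}$. Let $\varphi$ and $\psi_l$ range over a bounded subset of $C_b^\infty(\mathbb R)$, with Lipschitz constants at most $\kappa_0/2$ and $\kappa_0/8$, respectively. Assumptions 1 and 2 hold with $\gamma=2/d>1/2$.

### 3.2 Non-asymptotic upper bounds

**Theorem 1.** *Under Assumptions 1–4, let $M\ge1$, $t=CJ_M$ and $\varepsilon=C(e^t/N)^{\beta_*}$. The passive estimator has radius $6r$, where*
$$r=C\Bigl\{\Bigl(\frac{e^t}{N}\Bigr)^{\beta_*}+M^{-b-\gamma}+\Bigl(\frac{s\log(2pn_0)}{n_0}\Bigr)^{1/2}\Bigr\}.\tag{1}$$
*The bound also holds for any other $t\ge0$ such that $\mu(E_{\theta'})\ge1-\delta$ for every pilot and every $\theta'$. If $\theta$ is known, the last term is absent and no target data are needed.*

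For $\gamma>1/2$, the sequence $J_M$ is bounded. Taking $M=N$ gives the radius
$$C\bigl[N^{-\beta_*}+\{s\log(2pn_0)/n_0\}^{1/2}\bigr].$$
For $\gamma<1/2$, taking $M^{1-2\gamma}$ to be a small multiple of $\log N$ makes the first two terms in (1) of order $(\log N)^{-(b+\gamma)/(1-2\gamma)}$.

### 3.3 Improvement over several rounds

**Theorem 2.** *Under Assumptions 1–4, let $\theta$ be known, $1\le K\le N$, $M\ge1$ and $t\ge\log(K/\delta)$. Put*
$$\varepsilon=C(K^2e^t/N)^{\beta_*},\qquad\kappa_M=\min\{2/3,CM^{-\gamma}\},\qquad K_0=\lfloor C(J_M+K)/t\rfloor .$$
*The sequential estimator has radius $C\varepsilon+C\kappa_M^{(K-1-K_0)_+}$. If $K_0=0$, it has radius $C\varepsilon+CM^{-b-\gamma}\kappa_M^{K-1}$.*

### 3.4 Minimax lower bounds and sharp rates

We now specify the *semilinear model*. Let $L_0:V\to W$ be a unitary linear operator, so that $\|u\|_V=\|L_0u\|_W$. The source and target equations are
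$$L_0u+h(u)=f,\qquad L_0u+h(u)+ZL_0u=f .$$
The change $D=ZL_0$ is known, with $p=\theta=1$. The noise is Gaussian white noise on $V$.

The operator $Z$ is a multiplier. That is, the basis splits into consecutive blocks of size one or two, as a real Fourier basis does. On each block, $q_k$ is constant and $Z$ multiplies by a real or complex number $z_k$, respectively. We assume $|z_k|\le\min\{1/8,Ck^{-\gamma}\}$ and put
$$w_k=|1+z_k|^{-2}-1,\qquad\Sigma_M=\tfrac14\sum_{k\le M}w_k^2 .$$
If $\gamma<1/2$, we assume the nondegeneracy condition $\Sigma_M\ge cM^{1-2\gamma}$ for large $M$. If $\gamma=1/2$, we assume $\Sigma_M/\log M\to v\ge0$.

The unknown term $h:V\to W$ is *admissible* if it is $1/2$-Lipschitz and $\|h(u)\|_b\le C_0(1+\|u\|)$. When $\gamma=1/2$, we also require $h$ to be of lower order in the following sense. For every $M$ and every $1$-Lipschitz $g:\mathbb R^M\to V$, the Jacobian of $h\circ g$ has $S_4$ norm at most $C_0$ almost everywhere.

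Fix a sufficiently large $C_0$. Consider all classes $\mathcal A$ that satisfy Assumption 3 and consist of operators $(L_0+h)^{-1}$ with admissible $h$. Let $\mathcal R_{\rm pas}(N,n_0)$ be the supremum, over these classes, of the infimal radius under the passive design. Define $\mathcal R_K(N,n_0)$ in the same way, with the infimum also taken over $K$-round designs. We read $0^{-\beta_*}$ as $\infty$.

**Theorem 3 (Critical order).** *In the semilinear model, for large $N$ and all $n_0\ge0$, we have $\mathcal R_{\rm pas}(N,n_0)\asymp\min\{\rho_N,n_0^{-\beta_*}\}$, where*
$$\rho_N=\begin{cases}N^{-\beta_*},&\gamma>1/2,\\[2pt] N^{-1/(2+1/\beta+\chi)+o(1)},\quad\chi=2v/(2b+1),&\gamma=1/2,\\[2pt] (\log N)^{-(b+\gamma)/(1-2\gamma)},&0\le\gamma<1/2.\end{cases}$$
*The $o(1)$ term may differ between the upper and lower bounds.*

**Theorem 4 (Number of rounds).** *In the semilinear model, let $0\le\gamma<1/2$ and $N\to\infty$.*

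*(a) For fixed $K$ and all $n_0\ge0$,*
$$c_K\min\Bigl\{(\log N)^{-\frac{(b\vee\beta)+K\gamma}{1-2\gamma}},n_0^{-\beta_*}\Bigr\}\le\mathcal R_K(N,n_0)\le C_K\min\Bigl\{(\log N)^{-\frac{b+K\gamma}{1-2\gamma}},n_0^{-\beta_*}\Bigr\}.$$

*(b) If $\gamma>0$ and $K\sim\tau\log N/\log\log N$ with $\tau>0$, then*
$$\mathcal R_K(N,0)=N^{-\min\{\beta_*,\;2\gamma\tau/(1-2\gamma)\}+o(1)} .$$

*(c) If $\gamma=0$ and $K\sim\tau\log N$, then $\mathcal R_K(N,0)=N^{-\beta_*+o(1)}$ holds for large $\tau$ and fails for small $\tau>0$.*

The bounds in (a) match when $\beta\le b$. For every $\beta$, they show that a fixed number of rounds cannot improve the order of the target-only rate unless $N$ is exponential in a power of $n_0$.

**Example 2 (Reaction–diffusion).** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $W=L^2(\mathbb T\times\mathbb T^d)$ and $L_0=\partial_t-\Delta+\kappa_0$. Order the real Fourier basis by the modulus of the symbol of $L_0$.

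The change $Du=\vartheta u$, with $0<|\vartheta|\le\kappa_0/8$, belongs to the model with $\gamma=2/(d+2)$. For $d=2$, we have $v=\pi^2\vartheta^2/4$. This gives the table in Section 1.1. For $d=3$, the threshold in Theorem 4(b) is $\tau=\beta_*/4$.

A change of diffusivity, $Du=-\vartheta\Delta u$ with $0<|\vartheta|\le1/8$, belongs to the model with $\gamma=0$ in every dimension.

## 4 Discussion

Knowing how two nonlinear equations differ does not by itself make their data interchangeable. The order of the changed term decides whether existing data can be reused at the full rate. When $\gamma<1/2$, it also fixes the number of experimental rounds needed to recover the exponent.

The lower bounds are worst cases over classes of a given entropy, and they use nonlocal Lipschitz nonlinearities. Additional structure, such as locality or analyticity, may permit faster transfer. The upper bounds concern error at fixed confidence, and their procedures search over nets and are not computationally efficient.

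We have not treated large changes or unknown $\theta$ in the sequential design. For fixed $K$ and $\beta>b$, the exact power of $\log N$ in Theorem 4(a) remains open.

## Appendix A. Proofs of the main results

We use Lemmas 1–4 from Appendix B. In the upper bounds we may assume $\varepsilon,r\le1$, since all candidate and true outputs are uniformly bounded on $\mathcal B$.

### A.1 Upper bounds

**Proof of Theorem 1.** Apply Lemma 2 to a net point within $\varepsilon$ of $A$. It fails at some level in Stage 1 with probability at most
$$\log_2(2/\varepsilon)\exp(C_0\varepsilon^{-1/\beta}-Ne^{-t}\varepsilon^2/6)\le\delta .$$
Condition on source data for which it passes at all levels, and put $e(x)=\|\widetilde Ax-Ax\|$. Lemma 2 gives
$$\mu\{e>5\cdot2^j\varepsilon\}\le4^{-j}e^{-t}\qquad(j\ge0).$$
For $2^j\varepsilon>1$ this holds because $e\le1$. Summing over $j$ yields
$$\mathbb E_\mu(e-5\varepsilon)_+\le10\varepsilon e^{-t}.\tag{2}$$

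Lemma 3(c) gives $\mu(E_{\theta'})\ge1-\delta$ for all $\theta'$ when $t=CJ_M$. This is the only use of that choice of $t$.

Let $\theta^*\in\Theta_0$ be nearest to $\theta$, write $R=R_{\theta^*}$, and define
$$w(f)=\tfrac43\{e(f+\Pi_MRf)-5\varepsilon\}_+\,\mathbf 1_{E_{\theta^*}}(f).$$
Lemma 3(a) and (2) give $\mathbb E_\mu w\le14\varepsilon$. The function $e$ is $4$-Lipschitz, so Lemmas 1 and 3(c) give, on $E_{\theta^*}$,
$$\|\widetilde A_{\theta^*}f-A_{\theta^*}f\|\le\tfrac43e(f+Rf)\le C(\varepsilon+M^{-b-\gamma})+w(f).$$
By Markov's inequality, this proves the claim for known $\theta$.

Subtracting the two fixed-point equations gives $\|A_{\theta^*}f-A_\theta f\|\le C/n_0$ on $\mathcal B$. Hence $\|\widetilde A_{\theta^*}-A_\theta\|\le r+w$ on $E_{\theta^*}$. Since $\log|\Theta_0|\le Cs\log(2pn_0)$, Lemma 2 shows that $\theta^*$ fails in Stage 3 with probability at most
$$|\Theta_0|e^{-n_0\delta r^2/6}+84\varepsilon/(\delta r)\le2\delta .$$

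Suppose that it passes, and let $\widehat\theta$ be the selected candidate. Except with probability $4\delta$, a new $F$ lies in $E_{\widehat\theta}\cap E_{\theta^*}$, avoids $\Delta_{\widehat\theta\theta^*}$, and has $w(F)\le r$. The error is then at most $6r$. The total failure probability is at most $7\delta\le\alpha$. ∎

**Proof of Theorem 2.** *Step 1: the entropy budget.* Put $\Phi_j=\mathrm{KL}(\pi_j\|\mu)$. The minimizers exist by lower semicontinuity on the simplex, and $\Phi_j\le CJ_M$ by Lemma 3(c).

We use the following inequality of Csiszár (1975). If $\pi$ minimizes $\mathrm{KL}(\cdot\|\mu)$ over a convex set, with finite value, then every $\nu$ in that set satisfies $\mathrm{KL}(\nu\|\mu)\ge\mathrm{KL}(\nu\|\pi)+\mathrm{KL}(\pi\|\mu)$. The sets $\mathcal V_j$ are nested, so
$$\sum_{j<K}\mathrm{KL}(\pi_{j+1}\|\pi_j)\le\Phi_K-\Phi_0\le CJ_M .\tag{3}$$

*Step 2: ordinary progress.* Let $A^*\in\mathcal V_0$ be within $\varepsilon$ of $A$, and let $\Omega_j$ be the event that it passes in rounds $1,\dots,j$. Lemma 2, applied conditionally in each round, gives $\mathbb P(\Omega_K)\ge1-\delta$. On $\Omega_{j+1}$, for each $A'\in\mathcal V_{j+1}$, the set
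$$\Delta_{A'}=\{x:\|A'x-A^*x\|>4\varepsilon\}$$
has mass at most $e^{-t}$ under each component of the design in round $j+1$.

Take an independent $F\sim\mu_{\mathcal B}$. Put
$$X^*=S_{A^*}F,\qquad d(A')=\|A'X^*-A^*X^*\|,\qquad d_j=d(\widehat A_j).$$
For $j\ge1$, on $\Omega_{j+1}$, the point $S_{\widehat A_j}F$ avoids $\Delta_{\widehat A_{j+1}}$ except with probability $e^{-t}$. By Lemma 1, it lies within $d_j/6$ of $X^*$. Thus, outside an event of probability $\delta+Ke^{-t}\le2\delta$, the event $\Omega_K$ holds and
$$d_{j+1}\le4\varepsilon+\tfrac23d_j\qquad(1\le j<K).\tag{4}$$

*Step 3: counting slow rounds.* Put $\Lambda_0=I$, and $\Lambda_j=\Lambda_{\widehat A_j}$ for $j\ge1$. These maps are $4/3$-Lipschitz. Let $g_j=\|\Lambda_jY_{A^*}F-X^*\|$. Lemma 3(c) gives $g_0\le CM^{-b-\gamma}$. For $j\ge1$, Assumption 2(a) gives
$$g_j\le\tfrac43\bigl\|\Pi_M^\perp\{\theta\cdot D(A^*X^*)-\theta\cdot D(\widehat A_jX^*)\}\bigr\|\le CM^{-\gamma}d_j .$$
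Call round $j+1$ *slow* if $d_{j+1}>36(\varepsilon+g_j)$.

Condition on the history through the responses of round $j+1$, with $\Omega_{j+1}$ holding. Let $A'=\widehat A_{j+1}$, and let $A''$ be an independent draw with the same weights. Suppose that $d(A'')\le d(A')$ and $\Lambda_jY_{A''}F\notin\Delta_{A'}$. Lemma 1 gives $\|Y_{A''}F-Y_{A^*}F\|\le d(A'')/6$, so
$$d(A')\le4\varepsilon+4\|\Lambda_jY_{A''}F-X^*\|\le4\varepsilon+4g_j+\tfrac89d(A').$$
The round is therefore not slow.

The pair $(A',A'')$ is exchangeable given $F$, and $Y_{A''}F$ has law $\pi_{j+1}$ given $A'$. Consequently,
$$\mathbb P(\text{slow})\le2\,\mathbb P\{\text{slow},\ d(A'')\le d(A')\}\le2\,\mathbb E\,\pi_{j+1}(\Gamma),\qquad\Gamma=\Lambda_j^{-1}(\Delta_{A'}).$$
Since $\pi_j(\Gamma)\le e^{-t}$, the variational formula for relative entropy gives
$$t\,\pi_{j+1}(\Gamma)\le\mathrm{KL}(\pi_{j+1}\|\pi_j)+\log\mathbb E_{\pi_j}e^{t\mathbf 1_\Gamma}\le\mathrm{KL}(\pi_{j+1}\|\pi_j)+\log2 .$$
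By (3), the expected number of slow rounds on $\Omega_K$ is at most $2(CJ_M+K)/t$. By Markov's inequality, there are at most $K_0$ of them outside a further event of probability $\delta$.

*Step 4: conclusion.* We always have $d_1\le1$. If the first round is not slow, then $d_1\le36\varepsilon+CM^{-b-\gamma}$. Each later round satisfies (4), and it satisfies $d_{j+1}\le36\varepsilon+\kappa_Md_j$ if it is not slow. Iterating gives the stated bounds for $d_K$.

By Lemma 1, the prediction error is at most $\frac43(d_K+\varepsilon)$. Replacing $\mu_{\mathcal B}$ by $\mu$ costs probability at most $\delta$. ∎

### A.2 The critical order

**Proof of Theorem 3.** Appendix C verifies Assumptions 1 and 2 for the semilinear model.

*Upper bounds.* By Lemma 1, an $\varepsilon$-net of $\mathcal A$ gives a $4\varepsilon/3$-net of the target operators. Lemma 2 on the target sample then gives the radius $Cn_0^{-\beta_*}$. For $\gamma\ne1/2$, Theorem 1 gives the radius $C\rho_N$.

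Let $\gamma=1/2$, and let $M\ge3$ end a block. Put $\widetilde Z=Z(I+Z)^{-1}$. For admissible $h$, the map $R=S_A-I$ is
$$Rf=-\widetilde Zf+\widetilde Zh(A_\theta f).\tag{5}$$
On $\mathcal B$, the second term has bounded $H$ norm. Its Jacobian has bounded $S_2$ norm, by the Schatten–Hölder inequality and $\widetilde Z\in S_4$.

The multipliers of $\widetilde Z$ are $z_k+O(k^{-1})$. Hence $\|\Pi_M\widetilde ZF\|_H^2$ has mean $\sum_{k\le M}|z_k|^2+O(1)$ and bounded variance. Also,
$$\operatorname{tr}\{(\Pi_M\widetilde Z)^2\}=\sum_{k\le M}\operatorname{Re}(z_k^2)+O(1).$$
We have $|z|^2+\operatorname{Re}(z^2)=2(\operatorname{Re}z)^2$ and $w_k^2/4=(\operatorname{Re}z_k)^2+O(k^{-3/2})$. Bounding the cross terms by Cauchy–Schwarz, we obtain
$$\tfrac12\bigl(\|\Pi_MRF\|_H^2+\operatorname{tr}G_R^2\bigr)\le\Sigma_M+C\sqrt{\log M}$$
on $\mathcal B$, except with probability $\delta/4$.

By Lemma 3(c), $\|G_R\|_{S_3}\le C$ on $\mathcal B$. Apply Lemma 3(b) with $\lambda=(\log M)^{-1/2}$. It shows that $t=\Sigma_M+C\sqrt{\log M}$ is allowed in Theorem 1. The radius is then
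$$C\{(M^{v+o(1)}/N)^{\beta_*}+M^{-b-1/2}\}.$$
Choose
$$M^{b+1/2}\asymp N^{1/(2+1/\beta+\chi)}.\tag{6}$$

*Lower bounds.* Use Lemma 4 with $P^\circ=0$. Then $X=(I+Z)^{-1}F$ has independent $N(0,q_k(1+w_k))$ coordinates. The resulting class has diameter at most $2\rho$ and log-cardinality at most $\rho^{-1/\beta}$, so it satisfies Assumption 3.

Taking $O=W$ gives the lower bound $c(N+n_0)^{-\beta_*}$ for every design. This settles the cases $\gamma>1/2$ and $v=0$.

In the remaining cases, $\Sigma_M\to\infty$. Fix $0<\iota\le1/4$, write $\bar x_k=x_k/\sqrt{q_k}$, and put
$$T(x)=\tfrac12\sum_{k\le M}w_k(\bar x_k^2-1),\qquad O=\{T>(2-\iota)\Sigma_M\}.$$
We have $|w_k|<1/3$ and
$$\log\mathbb E_\mu e^T\le\sum_{k\le M}\frac{w_k^2}{4(1-|w_k|)} .$$
Thus $\mu(O)\le e^{-\Sigma_M/4}$. When $\gamma=1/2$, the series $\sum|w_k|^3$ converges, and the bound improves to $\mu(O)\le Ce^{-(1-\iota)\Sigma_M}$.

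The variable $T(X)$ has mean $2\Sigma_M$ and variance $O(\Sigma_M)$. For large $M$, with probability at least $0.95$,
$$T(X)\ge(2-\iota/2)\Sigma_M,\qquad\sum_{k\le M}w_k^2\bar X_k^2\le C\Sigma_M .$$
A displacement of norm $y$ moves $(\bar X_k)_{k\le M}$ by at most $y'=CM^{b+1/2}y$. On the event above, it changes $T$ by at most $C\Sigma_M^{1/2}y'+y'^2$. Hence $\operatorname{dist}(X,W\setminus O)\ge c_\iota M^{-b-1/2}\Sigma_M^{1/2}$. Lemma 4 now gives
$$\mathcal R_{\rm pas}\ge c_\iota\min\bigl\{M^{-b-1/2}\Sigma_M^{1/2},\ (N\mu(O)+n_0)^{-\beta_*}\bigr\}.$$

For $\gamma<1/2$, take $M^{1-2\gamma}$ to be a large multiple of $\log N$, so that $N\mu(O)\le1$. For $\gamma=1/2$, use (6) and let $\iota$ decrease to zero sufficiently slowly. The constant $c_\iota$ affects only the first entry of the minimum, so it is absorbed in $N^{o(1)}$. ∎

### A.3 The number of rounds

**Proof of Theorem 4.** *Upper bounds.* The target-only bound was proved above. We apply Theorem 2 with the following choices.

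For (a), take $t=\frac12\log N$ and let $M^{1-2\gamma}$ be a small multiple of $\log N$. Then $K_0=0$.

For (b), take $t=\log N/\log\log N$ and $M^{1-2\gamma}\asymp Kt/\log\log N$. Then $\varepsilon=N^{-\beta_*+o(1)}$ and $K_0=o(K)$. Moreover, $\kappa_M=(\log N)^{-2\gamma/(1-2\gamma)+o(1)}$, so
$$\kappa_M^{K-1-K_0}=N^{-2\gamma\tau/(1-2\gamma)+o(1)} .$$

For (c), take the same $t$ and $M=1$, and use $\kappa_M\le2/3$.

*Lower bounds.* The bound $\mathcal R_K(N,0)\ge cN^{-\beta_*}$ was proved in Appendix A.2. All remaining claims follow once we show that, for large $N$ and $K\le(\log N)^2$,
$$\mathcal R_K(N,n_0)\ge\min\Bigl\{c^K(K\log N)^{-\frac{(b\vee\beta)+K\gamma}{1-2\gamma}},\ cn_0^{-\beta_*}\Bigr\}.\tag{7}$$

*Step 1: construction.* We have $\Sigma_M\ge cM^{1-2\gamma}$ and $|w_k|\le C|z_k|\le Ck^{-\gamma}$. It follows that, for some $c_1>0$, at least $c_1M$ indices in $(c_1M,M]$ satisfy $|z_k|\ge c_1M^{-\gamma}$. Among them, choose disjoint sets $I_1,\dots,I_K$ of size $m=\lfloor c_1M/K\rfloor$.

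For small constants $c_2,c_3$, put
$$a=c_2M^{-\gamma}\le1/60,\qquad\lambda_j=c_3M^{-(b\vee\beta)-1/2}a^{j-1}.$$
Choose $M=\lceil(CK\log N)^{1/(1-2\gamma)}\rceil$, with $C$ so large that $e^{-ma^2/128}\le N^{-2}$.

Draw independent uniform signs $\omega_k$, and define
$$Q_j(x)=a\lambda_j\sum_{k\in I_j}\omega_k\sin(x_k/\lambda_j)e_k,\qquad T_j(x)=\sum_{k\in I_j}\omega_k\cos(x_k/\lambda_j),$$
$$g_j=\min\Bigl\{1,\Bigl(\frac{8T_j}{ma}-1\Bigr)_+\Bigr\},\qquad Q=\sum_{j=1}^K\Bigl(\min_{i<j}g_i\Bigr)Q_j .$$
The empty minimum equals one. Layer $j$ is thus visible only at points that correlate with the signs of all earlier layers.

Each $Q_j$ is $a$-Lipschitz, acts on its own coordinates, and has norm at most $a\lambda_j\sqrt m$. The function $g_i$ is $8/(a\lambda_i\sqrt m)$-Lipschitz in $x_{I_i}$. By orthogonality,
$$\|Q(x)-Q(x')\|\le a\|x-x'\|+\Bigl\{\sum_i\|x_{I_i}-x'_{I_i}\|^2\sum_{j>i}64a^{2(j-i)}\Bigr\}^{1/2}\le10a\|x-x'\| .$$

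Put $P^\circ=Z^{-1}(I+Z)Q$, inverting $Z$ only on the selected blocks. For small $c_2$, this map is $1/8$-Lipschitz and has norm at most $c_3M^{-(b\vee\beta)}$. In particular, $\|P^\circ(x)\|_b\le1$ for small $c_3$.

For $A^\circ=L_0^{-1}(I+P^\circ)$, the effective forcing $X=S_{A^\circ}F$ solves
$$X+Q(X)=Y,\qquad Y=(I+Z)^{-1}F .$$

*Step 2: the target reaches every layer.* Suppose that $T_i(X)\ge ma/4$ for all $i<j$. For $k\in I_j$, put $\phi_k=X_k/\lambda_j$ and $\psi_k=Y_k/\lambda_j$. Then $\phi_k+a\omega_k\sin\phi_k=\psi_k$, and Taylor's formula gives
$$T_j(X)\ge\sum_{k\in I_j}\omega_k\cos\psi_k+a\sum_{k\in I_j}\sin^2\psi_k-\tfrac32ma^2 .$$

The $\psi_k$ are independent centered Gaussians, independent of $\omega$. Their variances are at least one when $c_3$ is small, so $\mathbb E\sin^2\psi_k\ge0.43$. By Hoeffding's inequality, except with probability $2N^{-2}$,
$$\sum_{k\in I_j}\omega_k\cos\psi_k\ge-ma/8,\qquad\sum_{k\in I_j}\sin^2\psi_k\ge0.4m .$$
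These inequalities imply $T_j(X)\ge ma/4$. By induction, this holds for all $j$ with probability at least $1-2KN^{-2}$ over $(\omega,F)$.

Let $O=\{x:T_j(x)>ma/8\text{ for all }j\}$. Since $T_j$ is $\sqrt m/\lambda_j$-Lipschitz, on the same event
$$\operatorname{dist}(X,W\setminus O)\ge a\lambda_K\sqrt m/8 .$$
For each $\omega$, apply Lemma 4 with
$$\rho=\min\{a\lambda_K\sqrt m/72,\ cn_0^{-\beta_*}\}.$$
Let $\mathcal A$ consist of all the resulting operators $A_{\omega,\sigma}$.

For small $c_3$, this class has diameter at most $M^{-\beta}$. For $2\rho\le\varepsilon<M^{-\beta}$, one operator for each $\omega$ gives a net of log-cardinality at most $M\le\varepsilon^{-1/\beta}$. For $\varepsilon<2\rho$, the whole class has log-cardinality at most $M+\rho^{-1/\beta}\le C_0\varepsilon^{-1/\beta}$. Thus Assumption 3 holds.

*Step 3: a round reveals only one layer.* Run any $K$-round procedure against a modified source. In round $j$, this source uses only the first $j$ summands of $Q$ and omits the perturbation indexed by $\sigma$.

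The inputs in round $j$ are then independent of the signs on $I_j$. By Hoeffding's inequality, each satisfies $T_j>ma/8$ with probability at most $N^{-2}$. At an input with $T_j\le ma/8$, all later layers vanish and the input lies outside $O$. The true and modified responses coincide there.

Using the same noise and auxiliary randomness, the two transcripts therefore agree with probability at least $1-K/N$.

Given $\omega$, the modified transcript is independent of $\sigma$ and can be treated as auxiliary randomness. Apply Lemma 4 with $N_O=0$ and average over $\omega$. For small $c$ in the definition of $\rho$, the error exceeds $\rho/2$ with probability at least $0.4-o(1)>\alpha$. Finally,
$$a\lambda_K\sqrt m\ge cK^{-1/2}M^{-(b\vee\beta)}a^K ,$$
which gives (7). ∎

## Appendix B. Auxiliary results

**Lemma 1 (Stability).** *Let $A,A'$ be $2$-Lipschitz, and let $\theta\cdot D$ be $1/8$-Lipschitz. Then $S_A$ is $4/3$-Lipschitz and $S_A-I$ is $1/3$-Lipschitz. With $d=\|(A'-A)(S_Af)\|$,*
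$$\tfrac45d\le\|A'_\theta f-A_\theta f\|\le\tfrac43d,\qquad\|S_{A'}f-S_Af\|\le d/6 .$$

**Proof.** The first assertions follow because $\theta\cdot D\circ A$ is $1/4$-Lipschitz. Write $x=S_Af$, $x'=S_{A'}f$, $u=Ax$ and $u'=A'x'$. Then $\|x'-x\|\le\|u'-u\|/8$. In the identity $u'-u=(A'x'-A'x)+(A'-A)x$, the first term has norm at most $\|u'-u\|/4$. ∎

**Lemma 2 (Tests).** *Suppose that $U_i=g(X_i)+\xi_i$, $i\le n$, with independent $X_i\sim\pi$ and noise as in Assumption 4. Let $0<\varepsilon,\eta\le1$, and let there be $n_c$ candidates. Any two passing candidates satisfy $\pi(\Delta_{aa'})<\eta$. If $\|g_a-g\|\le\varepsilon+w$ on $E_a$ for a function $w\ge0$, then $a$ fails with probability at most*
$$n_ce^{-n\eta\varepsilon^2/6}+6\,\mathbb E_\pi w/(\eta\varepsilon).$$

**Proof.** The first claim follows from $T_{aa'}+T_{a'a}\ge0$.

For the second, we have $T_{aa'}\le\sum_iw(X_i)+\sum_i\zeta_i$, where
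$$\zeta_i=\mathbf 1_{\Delta_{aa'}}(X_i)\{\langle\xi_i,v_{aa'}(X_i)\rangle-\varepsilon\}.$$
If $\pi(\Delta_{aa'})\ge\eta$, then, conditionally on the past,
$$\mathbb Ee^{\varepsilon\zeta_i}\le1-\eta(1-e^{-\varepsilon^2/2})\le e^{-\eta\varepsilon^2/3}.$$
Hence $\sum_i\zeta_i\ge-n\eta\varepsilon/6$ has probability at most $e^{-n\eta\varepsilon^2/6}$. Take a union bound over $a'$, and apply Markov's inequality to the event $\sum_iw(X_i)\ge n\eta\varepsilon/6$. ∎

**Lemma 3 (Change of measure).** *Let $R:W\to W$ be $1/3$-Lipschitz and $F\sim\mu$.*

*(a) For Borel $g\ge0$, we have $\mathbb E\{g(F+\Pi_MRF)e^{-\ell_R(F)}\}=\mathbb Eg(F)$.*

*(b) For $0<\lambda\le1$, we have $\mathbb P\{-\ell_{-\lambda R}(F)>y\}\le e^{-y}$ and*
$$\ell_R+\lambda^{-1}\ell_{-\lambda R}\le\tfrac{1+\lambda}2\bigl(\|\Pi_MR\|_H^2+\operatorname{tr}G_R^2\bigr)+C\|G_R\|_{S_3}^3 .$$

*(c) Under Assumptions 1 and 2, let $R=S_A-I$. On $\mathcal B$, the $k$th singular value of $G_R$ is at most $Ck^{-\gamma}$, and $\|\Pi_M^\perp Rf\|\le CM^{-b-\gamma}$. Moreover,*
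$$\mu(\mathcal B\cap\{\ell_R\le CJ_M\})\ge1-\delta,\qquad\mathrm{KL}(\nu_A\|\mu)\le CJ_M .$$

**Proof.** (a) Fix the coordinates beyond $M$. The map $I+\Pi_MR$ is then a bi-Lipschitz bijection of $\mathbb R^M$ with positive Jacobian. Apply the change-of-variables formula to the Gaussian density.

(b) The tail bound follows from (a) for $-\lambda R$, with $g=1$. In the displayed sum, the terms $\langle f,\Pi_MRf\rangle_H$ cancel. Expand both log-determinants in powers of $G_R$. The linear terms cancel, and the quadratic terms give $\frac{1+\lambda}2\operatorname{tr}G_R^2$. For $j\ge3$, use $|\operatorname{tr}G_R^j|\le3^{3-j}\|G_R\|_{S_3}^3$.

(c) By Assumption 2(a), $\operatorname{diag}(k^\gamma)G_R$ has bounded operator norm on $\mathcal B$. This bounds the singular values. Assumption 2(b) gives the bound on $\Pi_M^\perp Rf$. Summation over dyadic blocks also gives $\|\Pi_MRf\|_H^2\le CJ_M$. By (b), we obtain $\ell_R\le CJ_M-\ell_{-R}$ on $\mathcal B$, and the probability bound follows.

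Finally, $I+\Pi_MR$ is a bijection, so (a) gives
$$\mathrm{KL}(\nu_A\|\mu)=\mathbb E_{\mu_{\mathcal B}}\ell_R-\log\mu(\mathcal B).$$
By Jensen's inequality and (a), $\mathbb E_{\mu_{\mathcal B}}(-\ell_{-R})\le-\log\mu(\mathcal B)$. ∎

**Lemma 4 (Hidden signs).** *In the semilinear model, fix an integer $d_0>1/\beta$ that ends a block. Let $P^\circ:W\to W$ be $1/8$-Lipschitz, with $\Pi_{d_0}P^\circ=0$ and $\sup_x\|P^\circ(x)\|_b\le1$. Put $A^\circ=L_0^{-1}(I+P^\circ)$ and $X=S_{A^\circ}F$. Let $O\subset W$ be open.*

*For $0<\rho\le\rho_0$, there are at most $2^{\rho^{-1/\beta}}$ operators $A_\sigma$ with the following properties.*

*(a) Each is within $\rho$ of $A^\circ$ and equals $A^\circ$ outside $O$. Each solves an admissible equation, provided that $\gamma\ne1/2$ or $P^\circ=0$.*

*(b) Suppose that a procedure places at most $N_O$ source inputs in $O$ in expectation, under each $\sigma$. For uniform $\sigma$, its error exceeds $\rho/2$ with probability at least*
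$$\tfrac12\bigl[\mathbb P\{\operatorname{dist}(X,W\setminus O)\ge9\rho\}-0.05\bigr]-C\{\rho^{2+1/\beta}(N_O+n_0)\}^{1/2}.$$

*The constants $\rho_0,C$ do not depend on $P^\circ$ or $O$.*

**Proof.** The first $d_0$ coordinates of $X$ are those of $(I+Z)^{-1}F$, so they have a fixed Gaussian law. Divide a large fixed cube in $\mathbb R^{d_0}$ into $m_0=\lfloor\rho^{-1/(\beta d_0)}\rfloor^{d_0}$ equal open cells. Each has probability at most $C/m_0$. The ratio of the side length to $\rho$ tends to infinity as $\rho\to0$. Thus, with probability at least $0.95$, $\Pi_{d_0}X$ lies in a cell at distance at least $9\rho$ from its boundary.

Let $O_i$ be the set of $x\in O$ with $\Pi_{d_0}x$ in cell $i$. For $\sigma\in\{\pm1\}^{m_0}$, define
$$\varphi_\sigma(x)=\sum_i\sigma_i\min\{\rho,\operatorname{dist}(x,W\setminus O_i)/8\},\qquad P=P^\circ+\varphi_\sigma e_1,\qquad A_\sigma=L_0^{-1}(I+P).$$
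The sets $O_i$ are disjoint, so $\varphi_\sigma$ is $1/8$-Lipschitz. We have $A_\sigma=(L_0+h)^{-1}$ with $h=-P\circ(I+P)^{-1}\circ L_0$. This map is $1/3$-Lipschitz and satisfies $\|h\|_b\le2$. If $P^\circ=0$, its values lie on a line, so it is also of lower order. This proves (a).

By Lemma 1, $\|S_{A_\sigma}F-X\|\le|\varphi_\sigma(X)|/6$. Hence $S_{A_\sigma}F\in O_i$ if and only if $X\in O_i$. By Lemma 1 again, flipping $\sigma_i$ changes the target output by at most $\frac83\rho\,\mathbf 1\{X\in O_i\}$.

If $\operatorname{dist}(X,W\setminus O_i)\ge9\rho$, then $|\varphi_\sigma(S_{A_\sigma}F)|=\rho$, and the flip changes the target output by at least $\frac85\rho$. Let $p_i\le C/m_0$ be the probability of this event.

Let $\mathrm{KL}_i$ and $\mathrm{TV}_i$ compare the laws of the data before and after flipping $\sigma_i$. The chain rule, which also applies to adaptive inputs, gives
$$\sum_i\mathrm{KL}_i\le4\rho^2(N_O+n_0).$$
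The two-point testing bound, applied conditionally on $F$ and the other signs, shows that the error probability is at least $\frac12\sum_ip_i(1-\mathbb E_\sigma\mathrm{TV}_i)$. By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_ip_i\mathrm{TV}_i\le C\{\rho^2(N_O+n_0)/m_0\}^{1/2}.$$
Since $m_0\asymp\rho^{-1/\beta}$, this proves (b). ∎

## Appendix C. Verification of examples

**The semilinear model.** The contraction principle shows that $(L_0+h)^{-1}$ is $2$-Lipschitz. The multiplier bounds give the rest of Assumption 1, after enlarging its constant, and Assumption 2(a). Identity (5) holds for every $\gamma$. Together with $[\widetilde Zg]_{b+\gamma}\le C[g]_b$, it gives Assumption 2(b).

**Example 1.** Assumption 1 follows from the Lipschitz bounds. In the ordered Fourier basis, $\|\cdot\|_{2/d}$ is equivalent to the $H^2$ norm, and $[\cdot]_t$ to the $B^{td}_{2,\infty}$ norm. For $d\le3$, the space $H^2$ is an algebra contained in $L^\infty$, and composition with $\psi_l$ is Lipschitz on its bounded sets. This is Assumption 2(a).

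For smooth $\psi$ and $y>0$, the composition estimate states that
$$\|\psi(u)-\psi(0)\|_{B^y_{2,\infty}}\le C\|u\|_{B^y_{2,\infty}},$$
where $C$ depends on $y$, $\|u\|_\infty$ and finitely many derivatives of $\psi$ (Bahouri, Chemin and Danchin, 2011, Theorem 2.87). Apply it repeatedly to
$$u=(\kappa_0-\Delta)^{-1}\{f-\varphi(u)-\theta\cdot\psi(u)\}.$$
This bounds $u$, and then $\psi_l(u)$, in $B^{bd+2}_{2,\infty}$, which is Assumption 2(b).

**Example 2.** At frequency $(\zeta,n)\in\mathbb Z\times\mathbb Z^d$, the symbol of $L_0$ is $l=i\zeta+x$, with $x=|n|^2+\kappa_0$. The number of frequencies with $|l|\le y$ is of order $y^{1+d/2}$. Thus $z_k=\vartheta/l_k$ satisfies $|z_k|\asymp k^{-2/(d+2)}$.

A fixed fraction of these frequencies has $|\zeta|\le|n|^2$. For large frequencies of this kind, $|w_k|\asymp|z_k|$. This proves nondegeneracy for $d\ge3$. For the change of diffusivity, $z=\vartheta|n|^2/l$, and the same frequencies satisfy $|w_k|\ge c$.

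For $d=2$, the summand $(\operatorname{Re}z)^2=\vartheta^2x^2/(x^2+\zeta^2)^2$ has gradient $O(|l|^{-5/2})$ in $(\zeta,n)$, which is summable. We may therefore replace its sum by an integral, with error $O(1)$. Area measure in $n$ becomes $\pi\,dx$, and polar coordinates in $(x,\zeta)$ give
$$\sum_{|l|\le y}(\operatorname{Re}z)^2=\pi\vartheta^2\Bigl(\int_{-\pi/2}^{\pi/2}\cos^2\phi\,d\phi\Bigr)\log y+O(1)=\tfrac12\pi^2\vartheta^2\log y+O(1).$$
Since $M\asymp y^2$, we obtain $v=\pi^2\vartheta^2/4$.
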